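# POLYNOMIAL STRUCTURE OF GENERALIZED f-PROJECTION OPERATORS THAT PRESERVE FINITE DIMENSIONAL RANGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study generalized $f$-projection operators that send every segment into a finite dimensional subspace. The underlying Banach space is reflexive, smooth and strictly convex, with the Kadec–Klee property. We prove that, near each point of a dense open set, such an operator is the derivative of a function of finitely many continuous polynomials. If the subspaces have dimension at most $n$, the polynomials have degree at most $n$, and this bound is attained for every even $n$. As an application, suppose that the space is infinite dimensional and that the squared norm and $f$ are Fréchet differentiable on a ball contained in the constraint set. Then the dual space has cotype $2k$ and contains $\ell_{2k}$ for some integer $k$, and the bound $n\le 3$ forces it to be isomorphic to a Hilbert space.

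*2020 Mathematics Subject Classification*: 46B20, 46G25, 47J20.

*Key words and phrases*: Generalized $f$-projection operator, Duality mapping, Finite dimensional range, Separating polynomial, Cotype.

## 1. Introduction

All spaces in this paper are real. We let $B$ be a reflexive, smooth and strictly convex Banach space with dual $B^*$ and normalized duality mapping $J$. We assume that $B$ has the Kadec–Klee property: $x_j\rightharpoonup x$ and $\|x_j\|\to\|x\|$ imply $x_j\to x$. The set $K\subset B$ is nonempty, closed and convex, and $f:K\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous.

Alber [1] and Li [11] developed the generalized projection $\pi_K:B^*\to K$ as a substitute for the metric projection of Hilbert space. Wu and Huang [18] incorporated the function $f$ and obtained the generalized $f$-projection operator $\pi_K^f$. For a mapping $T:B\to B^*$, the fixed points of $\pi_K^f\circ T$ are the solutions $x\in K$ of
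$$\langle Jx-Tx,\,y-x\rangle+f(y)-f(x)\ge0,\quad\forall\,y\in K.\tag{1.1}$$
Wang and Huang [17, Theorem 4.1] used this description to prove lower semicontinuity of the solution mapping at an isolated solution of nonzero index. One of their hypotheses is that $\pi_K^f\circ T$ has finite dimensional range.

When $K$ is infinite dimensional, the obvious way to meet that hypothesis is to choose $T$ with finite dimensional range. But $\pi_K^f$ is nonlinear, so the following question arises: *which generalized $f$-projection operators send finite dimensional subspaces into finite dimensional subspaces?* The question is nontrivial even for $K=B$ and $f=0$, when $\pi_K^f=J^{-1}$. Besides Hilbert spaces, $L^{4/3}$ has this property, because there $J^{-1}\varphi$ is a scalar multiple of $\varphi^3$.

On the other hand, related questions have been studied in geometry. By a theorem of Kakutani [9], if $\dim B\ge3$ and $J^{-1}$ sends two dimensional subspaces into two dimensional subspaces, then $B$ is a Hilbert space. Timorin [16] and Petrushchenko and Timorin [14] classified the sufficiently smooth mappings from a planar domain to projective three-space that take lines to plane curves. Reznick [15] studied norms with a polynomial power, which give further examples like $L^{4/3}$. Kurzweil [10] introduced separating polynomials, and Deville [4] determined the possible cotypes of spaces with a $C^\infty$ bump function. These results assume either the smallest possible dimension or higher differentiability. The operator $\pi_K^f$ is in general only continuous, and we know of no earlier structure theorem for it when the dimension is merely finite.

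Motivated by these works, we show that polynomials account for all examples, locally on a dense open set.

- A continuous mapping between Banach spaces that sends an open family of segments into subspaces of dimension at most $n$ lies, on some ball, in the pointwise span of $n$ polynomial mappings (Theorem 3.1).
- If that mapping is the derivative of a function $h$, then on some ball $h$ is a function of finitely many polynomials of degree at most $n$ (Theorem 3.2). This gives a characterization, on a dense open set, for all $K$ and $f$ (Theorem 3.3).
- Suppose that $\dim B=\infty$ and that $\frac12\|\cdot\|^2+f$ is Fréchet differentiable on a ball contained in $K$. If $\pi_K^f$ sends segments into subspaces of dimension at most $n$, then $B^*$ has cotype $2k\le n$ and contains $\ell_{2k}$ (Corollary 4.1).
- Under the same differentiability assumption, the range hypothesis of [17] fails for generic affine mappings $T$ of rank one with a solution in that ball, if $B$ is isomorphic to $L^p$ or $W_0^{1,p}$ and $p/(p-1)$ is not an even integer (Corollary 4.3).

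Section 2 collects the tools. Section 3 proves the structure theorems and gives two examples on their sharpness. Section 4 applies them to the geometry of $B$ and to problem (1.1).

## 2. Preliminaries

Put $\Theta(x)=\frac12\|x\|^2+f(x)$ for $x\in K$ and $\Theta(x)=+\infty$ otherwise. Its conjugate is
$$\Theta^*(\varphi)=\sup_{x\in B}\{\langle\varphi,x\rangle-\Theta(x)\},\quad\varphi\in B^*.$$

**Definition 2.1.** [18]. The generalized $f$-projection $\pi_K^f\varphi$ is the point at which this supremum is attained.

We have absorbed the parameter $\rho>0$ of [18] into $f$.

**Lemma 2.1.** *The function $\Theta^*$ is of class $C^1$ and $(\Theta^*)'=\pi_K^f$.*

*Proof.* Under our assumptions on $B$, the operator $\pi=\pi_K^f$ is everywhere defined, single-valued and continuous ([6]; see [17, Theorems 2.2 and 2.3]). The assertion follows from
$$0\le\Theta^*(\psi)-\Theta^*(\varphi)-\langle\psi-\varphi,\pi\varphi\rangle\le\langle\psi-\varphi,\pi\psi-\pi\varphi\rangle.\qquad∎$$

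Below, $X$ and $Y$ are arbitrary Banach spaces. Balls are open and nonempty.

**Definition 2.2.** Let $U\subset X$ be open and convex and let $g:U\to Y$ be continuous. The *rank* of $g$ on the segment $[x,y]$ is
$$r_g(x,y)=\dim\operatorname{span}g([x,y])\in\{0,1,\dots,\infty\}.$$

Linear independence is an open condition, so $r_g$ is lower semicontinuous on $U\times U$.

A homogeneous polynomial of degree $d$ is a mapping $P(x)=\check P(x,\dots,x)$, where $\check P$ is bounded, symmetric and $d$-linear. A *polynomial* is a finite sum of homogeneous ones. We use two standard facts (see [8, Chapter 1]).

- (P1) A nonzero polynomial is nonzero on a dense open set.
- (P2) Let $Q$ be a continuous mapping from a ball of $X$ into $Y$. If, for every $y^*\in Y^*$, the function $y^*Q$ is a polynomial of degree at most $d$ on every segment, then $Q$ is the restriction of a polynomial.

For (P2), Lagrange interpolation shows that $Q$ is polynomial on every finite dimensional slice. These polynomials are compatible, and the resulting mapping is continuous because it is bounded on a ball.

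**Definition 2.3.** A continuous real function $u$ on an interval is *rational of degree at most $d$* if $Au=C$ for some polynomials $A\ne0$ and $C$ of degree at most $d$.

Equivalently, the functions $s^j$ and $s^ju(s)$, $0\le j\le d$, are linearly dependent. This is expressed by the vanishing of determinants of their values, so it is preserved under pointwise limits.

For $\sigma\ge0$, a function on an open subset of $\mathbb R^2$ is *of class $\mathcal H^\sigma$* if it is continuous and belongs locally to the Sobolev space $H^\sigma$. This class is closed under sums, products and reciprocals of nowhere vanishing functions [3, Section 2.8]. It is contained in $C^m$ when $\sigma>m+1$.

The next lemma is the known gain of half a derivative under averaging along lines [7, 12]. We prove the form that we need.

**Lemma 2.2.** *Let $\chi\in C_c^\infty(\mathbb R)$, and let $F$ be of class $\mathcal H^\sigma$ near $\{(t,p_0+s_0t):t\in\operatorname{supp}\chi\}$. Then*
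$$(p,s)\mapsto\int\chi(t)F(t,p+st)\,dt$$
*is of class $\mathcal H^{\sigma+1/2}$ near $(p_0,s_0)$.*

*Proof.* Continuity is clear. Put $RF(p,s)=\int F(t,p+st)\,dt$. It suffices to show that $F\mapsto\eta R(\zeta F)$ is bounded from $H^\sigma$ to $H^{\sigma+1/2}$ for fixed $\eta,\zeta\in C_c^\infty(\mathbb R^2)$.

Let $F=F(t,u)$ be smooth with support in a fixed compact set. The Fourier transform of $RF$ in $p$ is $\hat F(-s\xi,\xi)$. For $M>0$,
$$\int_{|s|\le M}\int_{|\xi|\ge1}|\hat F(-s\xi,\xi)|^2\,d\xi\,ds=\iint_{|\xi|\ge1,\ |\tau|\le M|\xi|}\frac{|\hat F(\tau,\xi)|^2}{|\xi|}\,d\tau\,d\xi\le C\|F\|_{H^{-1/2}}^2.$$
For $|\xi|\le1$ and $|s|\le M$, the support condition gives $|\hat F(-s\xi,\xi)|\le C\|F\|_{H^{-1/2}}$. Moreover,
$$\partial_p^i\partial_s^jRF=R(t^j\partial_u^{i+j}F).$$
Hence the operator is bounded from $H^{k-1/2}$ to $H^k$ for every integer $k\ge0$. Interpolation gives the result. ∎

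For a graded algebra $\mathcal R$, let $\mathcal R_+$ be the ideal spanned by the homogeneous elements of positive degree. Erman, Sam and Snowden proved the following result, building on the notion of strength of Ananyan and Hochster [2].

**Theorem 2.1.** [5, Theorem 1.2]. *Let $\mathcal R$ be a commutative, nonnegatively graded algebra with $\mathcal R_0=\mathbb R$. Suppose that for each nonzero homogeneous $F\in\mathcal R_+$ there is a homogeneous derivation $\partial$ of negative degree with $\partial F\ne0$. Then homogeneous elements of $\mathcal R_+$ that are linearly independent modulo $\mathcal R_+^2$ are algebraically independent.*

Directional derivatives show that this applies to the algebra $\mathcal P(X)$ of scalar polynomials on $X$.

**Definition 2.4.** Homogeneous scalar polynomials $P_1,\dots,P_l$ of positive degree form a *separating family* if
$$\inf_{\|v\|=1}\max_i|P_i(v)|>0.$$
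We write $\nu(X)$ for the least $n$ such that $X$ has a separating family with all degrees at most $n$. If there is no separating family, $\nu(X)=\infty$.

By homogeneity, $\nu$ is an isomorphic invariant. It does not increase on passing to a subspace, and $\nu(X)\ge2$ if $\dim X=\infty$.

**Theorem 2.2.** [4, 13]. *Let $X$ be reflexive and infinite dimensional.*

(i) *If $X$ contains an isomorphic copy of $\ell_q$, then $\nu(X)\ge q$.*

(ii) *If $\nu(X)<\infty$, then for some integer $k\ge1$ the space $X$ has cotype $2k$ and contains an isomorphic copy of $\ell_{2k}$. If $k=1$, then $X$ is isomorphic to a Hilbert space.*

Part (i) holds because polynomials of degree less than $q$ on $\ell_q$ are weakly sequentially continuous [13]. Deville [4] proved the conclusions of (ii) for spaces that have a $C^\infty$ bump function and do not contain $c_0$. A suitable smooth function of $\sum P_i^2$ is such a bump.

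**Remark 2.1.** Applying (ii) to $\ell_q$ recovers a result of Kurzweil [10]: $\nu(X)=\infty$ if $X$ contains $\ell_q$, where $1<q<\infty$ and $q$ is not an even integer.

## 3. Polynomial Structure of Generalized f-Projection Operators

We begin in the plane. The mapping in the next lemma need not be differentiable anywhere. We show that an associated field of subspaces is differentiable, by averaging alternately over the points of a line and over the lines through a point.

**Lemma 3.1.** *Let $m\ge1$. Let $I$ and $I_0$ be open intervals containing $0$, let $S$ be a bounded open interval, and put $D=I_0\times S$. Let*
$$\Phi:\{(t,p+st):t\in I,\ (p,s)\in D\}\to\mathbb R^{m+1},\qquad c:D\to\mathbb R^m\times\{-1\}$$
*be continuous. Assume the following:*

(i) *$c(p,s)\cdot\Phi(t,p+st)=0$ for all $t\in I$ and $(p,s)\in D$;*

(ii) *for $(p,s)$ in a dense subset of $D$, the vectors $\Phi(t,p+st)$, $t\in I'$, span $c(p,s)^\perp$ for every open subinterval $I'$ of $I$.*

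*Then each coordinate of $s\mapsto c(0,s)$ is rational of degree at most $m^2$ on $S$.*

*Proof.* We identify $(p,s)$ with the line $u=p+st$ and call the lines in (ii) *full*. Choose a disc $Z$ about the origin such that $t\in I$ and $u-st\in I_0$ whenever $z=(t,u)\in Z$ and $s\in S$. Put
$$c_z(s)=c(u-st,s),\qquad\Gamma(z)=\operatorname{span}\{c_z(s):s\in S\}.$$
Let $\Pi(z)$ be the orthogonal projection onto $\Gamma(z)^\perp$. Then
$$\Pi(z)\Phi(z)=\Phi(z),\qquad\Pi(z)c_z(s)=0.\tag{3.1}$$

The function $\dim\Gamma$ is bounded and lower semicontinuous. It is therefore locally constant on a dense open set $Z_0\subset Z$, on which $\Pi$ is continuous. Let $D_0\subset D$ be the open set of lines meeting $Z$. Let $Z_\sigma\subset Z_0$ and $D_\sigma\subset D_0$ be the open sets of points near which $\Pi$ and $c$, respectively, are of class $\mathcal H^\sigma$.

*Step 1. If $Z_\sigma$ is dense in $Z$, then $D_{\sigma+1/2}$ is dense in $D_0$.*

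Any nonempty open subset of $D_0$ contains a full line $(p,s)$. Choose $t_1,\dots,t_m$ such that the points $z_i=(t_i,p+st_i)$ lie in $Z$ and the vectors $\Phi(z_i)$ are independent. These conditions are open in $(p,s,t_1,\dots,t_m)$, and each $z_i$ is an open mapping of these variables. Thus we may assume that all $z_i$ lie in $Z_\sigma$.

Take smooth functions $\chi_i\ge0$ of integral one, supported sufficiently close to $t_i$, and put
$$a_i(p',s')=\int\chi_i(t)\,\Pi(t,p'+s't)\,\Phi(z_i)\,dt.$$
Near $(p,s)$ these $m$ vectors are independent and orthogonal to $c(p',s')$, by (3.1). They are of class $\mathcal H^{\sigma+1/2}$ by Lemma 2.2. The vector $c$ is their vector product, normalized to have last coordinate $-1$. Hence $(p,s)\in D_{\sigma+1/2}$.

*Step 2. If $D_\sigma$ is dense in $D_0$, then $Z_{\sigma+1/2}$ is dense in $Z$.*

In any nonempty open subset of $Z_0$ choose $z=(t,u)$, and choose $s_1,\dots,s_k$ such that the $c_z(s_i)$ form a basis of $\Gamma(z)$. As in Step 1, a small change of $(z,s_1,\dots,s_k)$ puts all the lines $(u-s_it,s_i)$ in $D_\sigma$. With $\chi_i$ now supported close to $s_i$, the vectors
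$$b_i(z')=\int\chi_i(s)\,c(u'-st',s)\,ds,\qquad z'=(t',u'),$$
form a basis of $\Gamma(z')$ for $z'$ near $z$. They are of class $\mathcal H^{\sigma+1/2}$ by Lemma 2.2, applied with intercept $u'$ and slope $-t'$. If $b$ is the matrix with columns $b_i$, then $\Pi=\mathrm{Id}-b(b^Tb)^{-1}b^T$. Hence $z\in Z_{\sigma+1/2}$.

*Step 3. Rationality.*

By Steps 1 and 2, $\Pi$ is of class $C^m$ on a dense open set $Z'\subset Z$. For $z\in Z'$, $s\in S$ and $0\le j\le m$, let $E_j(z,s)$ be the span of the columns of the matrices
$$(\partial_t+s\partial_u)^i\Pi(z),\qquad0\le i\le j.\tag{3.2}$$
Differentiating $c(p,s)^T\Pi(t,p+st)=0$ in $t$ gives $E_j(z,s)\perp c_z(s)$.

Any nonempty open subset of $Z'$ contains an interval of a full line. Shorten the interval so that every $\dim E_j$ is constant on it. Since $\Phi\in E_0$ and the line is full,
$$1\le\dim E_0\le\dots\le\dim E_m\le m.$$
Thus $E_j=E_{j+1}$ for some $j<m$. Along the interval, $E_j$ has local $C^1$ frames whose derivatives lie in $E_j$, so $E_j$ is constant. It contains the values of $\Phi$, and fullness gives $\dim E_j=m$.

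Fix a point $z$ of this interval. Among the columns in (3.2) there are $m$ vector polynomials in $s$, of degree less than $m$, that are independent for one value of $s$. They are orthogonal to $c_z(s)$ for every $s\in S$. Their vector product $C(s)$ is therefore a nonzero polynomial of degree at most $m^2$, and
$$C(s)=-C_{m+1}(s)\,c_z(s),\qquad s\in S.$$
So the coordinates of $c_z$ are rational of degree at most $m^2$. Such points $z$ are dense in $Z$, and we let $z\to0$. ∎

**Lemma 3.2.** *Let $V\subset X$ be a ball and let $w:V\to Y$ be continuous. Suppose that, for every $y^*\in Y^*$, the function $y^*w$ is rational of degree at most $d$ on every segment in $V$. Then on some ball $V_1\subset V$ we have $w=Q/\alpha$, where $Q:X\to Y$ and $\alpha:X\to\mathbb R$ are polynomials and $\alpha$ has no zero in $V_1$.*

*Proof.* We first prove the following claim. If $E$ is an affine plane meeting $V$ and $u=y^*w$, then $Au=C$ on $E\cap V$ for coprime polynomials $A\ne0$ and $C$ of degree at most $d$.

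On a coordinate rectangle in $E\cap V$, put
$$F(s,t)=\bigl(t^j,\ t^ju(s,t)\bigr)_{0\le j\le d}\in\mathbb R^{2d+2}.$$
For each $s$, these vectors span a proper subspace. Let $k$ be the largest dimension that occurs. Choose $t_1,\dots,t_k$ and a $k\times k$ minor of $(F(s,t_1),\dots,F(s,t_k))$ that is not identically zero in $s$. Border this minor with one more coordinate and the column $F(s,t)$. The resulting determinant vanishes. Its expansion is a nontrivial linear relation among the coordinates of $F(s,t)$, with coefficients rational in $s$.

Clearing denominators and cancelling common factors gives $Au=C$ on the rectangle, with $A\ne0$. The identity extends to $E\cap V$ along lines. On a generic line, $A$ and $C$ keep their degrees and remain coprime. Hence their degrees are at most $d$, which proves the claim.

Now take $d$ minimal. We may assume $\dim X\ge2$, since adding dummy variables changes nothing. Choose $u=y_0^*w$ and a segment $[b_0,b_1]\subset V$ on which $u$ has degree exactly $d$. Since a bound on the degree passes to limits, there is a ball $V_1\subset V$ about $b_1$ such that
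$$u_b(s)=u(b_0+s(b-b_0)),\qquad0\le s\le1,$$
has degree exactly $d$ for all $b\in V_1$.

Write $u_b=C_b/A_b$ in lowest terms. Continuity of $u_b$ shows that $A_b$ has no zero in $[0,1]$, and we normalize $A_b(0)=1$. Every pair $(A,C)$ of degree at most $d$ with $Au_b=C$ is a scalar multiple of $(A_b,C_b)$. Consequently $(A_b,C_b)$ is continuous in $b$. Indeed, if $b'\to b$, the pairs $(A_{b'},C_{b'})$, scaled to unit norm, can cluster only at nonzero multiples of $(A_b,C_b)$. Thus $\alpha(b)=A_b(1)$ is continuous and nowhere zero on $V_1$.

Let $E$ be a plane containing $b_0$ and a given segment of $V_1$, and write $u=C/A$ on $E$ as in the claim. For $b\in E\cap V_1$, uniqueness gives
$$A(b_0+s(b-b_0))=A(b_0)A_b(s).$$
Hence $A=A(b_0)\alpha$ on $E\cap V_1$, and $A(b_0)\ne0$.

Let $y^*\in Y^*$. In homogeneous coordinates on $E$, write $u=C/A$ and $y^*w=C'/A'$ as quotients of coprime forms of equal degree. Then $\deg A=d$. For all but finitely many $\varepsilon$, the reduced denominator of $u+\varepsilon y^*w$ is the least common multiple of $A$ and $A'$. By the claim it has degree at most $d$, so $A'$ divides $A$.

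Therefore $\alpha$ and $\alpha\,y^*w$ are polynomials of degree at most $d$ on $E\cap V_1$. Now apply (P2) to $\alpha$ and $Q=\alpha w$. ∎

**Theorem 3.1.** *Let $U\subset X$ be open and convex and let $g:U\to Y$ be continuous. Suppose that $r_g\le n$ on a nonempty open subset of $U\times U$. Then there are polynomials $Q_1,\dots,Q_n:X\to Y$ and a ball $W\subset U$ such that*
$$g(x)\in\operatorname{span}\{Q_1(x),\dots,Q_n(x)\},\quad\forall\,x\in W.$$

*Proof.* Let $m\le n$ be the least integer for which $\{r_g\le m\}$ has interior points. If $m=0$, then $g$ vanishes on a ball. Otherwise $\{r_g<m\}$ is closed and nowhere dense. Hence there are balls $V_0,V\subset X$ such that $a\pm b\in U$ and $r_g(a-b,a+b)=m$ for all $(a,b)\in V_0\times V$.

After shrinking the balls, we can choose $t_1,\dots,t_m\in[-1,1]$ and $y_1^*,\dots,y_m^*\in Y^*$ such that the matrix $(y_i^*g(a+t_jb))$ is invertible on $V_0\times V$. Then $\operatorname{span}g([a-b,a+b])$ has a basis $w_1(a,b),\dots,w_m(a,b)$ dual to the $y_i^*$. This basis is continuous in $(a,b)$, and
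$$g(a+tb)=\sum_{i=1}^my_i^*g(a+tb)\,w_i(a,b),\qquad|t|\le1.\tag{3.3}$$

Call $(a,b)\in V_0\times V$ *regular* if $r_g(a+tb,a+t'b)=m$ for all rational $t<t'$ in $(-1,1)$. Each mapping $(a,b)\mapsto(a+tb,a+t'b)$ is a homeomorphism of $X^2$. So the pairs that are not regular form a meager set.

Consider triples $(a,b,v)$ with $a\in V_0$ and $b\pm v\in V$. Each mapping $(a,b,v)\mapsto(a+pv,b+sv)$ is continuous and open. Therefore, for a residual set of triples, $(a+pv,b+sv)$ is regular for all rational $p,s$ for which it lies in $V_0\times V$.

Fix such a triple and $y^*\in Y^*$, and put
$$\begin{aligned}\Phi(t,u)&=(y_1^*g,\dots,y_m^*g,\ y^*g)(a+tb+uv),\\ c(p,s)&=(y^*w_1,\dots,y^*w_m,\ -1)(a+pv,\ b+sv).\end{aligned}$$
Take $I=S=(-1,1)$ and $I_0$ sufficiently small. Condition (i) of Lemma 3.1 follows from (3.3), and condition (ii) holds for rational $(p,s)$ by regularity. Thus $s\mapsto y^*w_i(a,b+sv)$ is rational of degree at most $m^2$. By continuity this holds for all the triples considered.

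Fix $a\in V_0$ and apply Lemma 3.2 to $w_1(a,\cdot),\dots,w_m(a,\cdot)$ in succession. On a ball $V_1\subset V$, each $w_i(a,b)$ is a scalar multiple of $\tilde Q_i(b)$ for a polynomial $\tilde Q_i$. Setting $t=1$ in (3.3) gives the assertion, with $W=a+V_1$, $Q_i(x)=\tilde Q_i(x-a)$ for $i\le m$, and $Q_i=0$ for $i>m$. ∎

**Remark 3.1.** For smooth mappings of the plane, the idea of deducing rationality from derivatives along a pencil of lines, as in Step 3 of Lemma 3.1, is used by Timorin [16]. The claim in Lemma 3.2 is a classical fact about separately rational functions. Theorem 3.1 does not give the explicit classification that [14, 16] obtain in projective three-space. It does hold without their smoothness assumption, for every $n$ and in arbitrary Banach spaces.

We next use the fact that $\pi_K^f$ is a derivative. A *polynomial form* is a polynomial $\omega:X\to X^*$. Its exterior derivative is
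$$d\omega(x)(v,w)=\langle\partial_v\omega(x),w\rangle-\langle\partial_w\omega(x),v\rangle.$$
For a scalar polynomial $P$ we write $dP=P'$.

**Lemma 3.3.** *Let $\omega$ be a polynomial form such that the bilinear forms $d\omega(x)$, $x\in X$, have uniformly bounded finite rank. Then there are scalar polynomials $A_0\ne0$, $A_i$ and $P_i$ such that*
$$A_0\,\omega=\sum_{i=1}^lA_i\,dP_i.$$

*Proof.* Let $\mathcal M$ be the set of forms with such a representation. It is a module over $\mathcal P(X)$. Moreover, $A\omega\in\mathcal M$ with $A\ne0$ implies $\omega\in\mathcal M$.

We argue by induction on the degree $k$ of $\omega$. A constant form is the derivative of a linear functional. Let $k\ge1$ and put $\Sigma=d\omega$. Each homogeneous component of $\Sigma(x)$ is a fixed linear combination of $\Sigma(x),\Sigma(2x),\dots,\Sigma(kx)$, so it has bounded rank. We may therefore assume that $\omega$ is homogeneous of degree $k$.

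For $v\in X$, put
$$\eta_v(x)=\Sigma(x)(v,\cdot)=\partial_v\omega(x)-d\langle\omega,v\rangle(x).$$
This form has degree at most $k-1$, and $d\eta_v=\partial_v\Sigma$. Now $\partial_v\Sigma(x)$ is a fixed linear combination of the $\Sigma(x+jv)$, $0\le j\le k$, so it has bounded rank. By induction, $\eta_v\in\mathcal M$.

Let $m$ be the largest rank of $\Sigma(x)$. Choose $v_i,w_j$, $1\le i,j\le m$, such that $A(x)=\det(\Sigma(x)(v_i,w_j))$ is a nonzero polynomial; if $m=0$, put $A=1$. The determinant with rows indexed by $v_1,\dots,v_m,x$ and columns indexed by $w_1,\dots,w_m,w$ vanishes for all $x$ and $w$. Expanding along its last column gives
$$A(x)\,\Sigma(x)(x,\cdot)=\sum_{i=1}^mC_i(x)\,\eta_{v_i}(x)$$
with scalar polynomials $C_i$. So $x\mapsto\Sigma(x)(x,\cdot)$ belongs to $\mathcal M$. Finally, with $P(x)=\langle\omega(x),x\rangle$, Euler's identity gives
$$(k+1)\,\omega(x)=dP(x)+\Sigma(x)(x,\cdot).\qquad∎$$

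**Lemma 3.4.** *Let $P_1,\dots,P_l\in\mathcal P(X)$ be homogeneous of positive degrees $d_1,\dots,d_l$ and linearly independent modulo $\mathcal P(X)_+^2$. Then, for $(x,v)$ in a dense open subset of $X^2$, the functionals*
$$e_{ij}(x,v)=\check P_i(\underbrace{x,\dots,x}_{d_i-1-j},\underbrace{v,\dots,v}_{j},\,\cdot\,),\qquad1\le i\le l,\quad0\le j<d_i,$$
*are linearly independent.*

*Proof.* Put $M=\sum d_i$ and $\mathcal R=\mathcal P(X^{M+2})$. Consider the elements
$$F_{ijk}(x,v,z_1,\dots,z_M)=\langle e_{ij}(x,v),z_k\rangle$$
of $\mathcal R$, and suppose that $\sum\alpha_{ijk}F_{ijk}\in\mathcal R_+^2$ for real numbers $\alpha_{ijk}$. The ideal $\mathcal R_+^2$ contains the multihomogeneous components of its elements. Hence, for fixed $d,j,k$,
$$\sum_{i:\,d_i=d}\alpha_{ijk}F_{ijk}\in\mathcal R_+^2.$$
Restriction to the diagonal gives $\sum_{i:\,d_i=d}\alpha_{ijk}P_i\in\mathcal P(X)_+^2$. Thus all $\alpha_{ijk}$ vanish.

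By Theorem 2.1, the $F_{ijk}$ are algebraically independent. In particular, the determinant of the $M\times M$ matrix $(F_{ijk})$, with rows $(i,j)$ and columns $k$, is nonzero. Fix $z_1,\dots,z_M$ for which it is a nonzero polynomial in $(x,v)$, and apply (P1). ∎

**Theorem 3.2.** *Let $U\subset X$ be open and convex and let $h:U\to\mathbb R$ be of class $C^1$. Suppose that $r_{h'}\le n$ on a nonempty open subset of $U\times U$. Then, on some ball contained in $U$,*
$$h=N(P_1,\dots,P_l),\tag{3.4}$$
*where the $P_i$ are homogeneous scalar polynomials of degree at most $n$ and $N$ is a $C^1$ function on an open subset of $\mathbb R^l$. The case $l=0$ means that $h$ is constant there.*

*Proof.* Choose balls $V_0\subset U$ and $V\subset X$ such that
$$x\pm v\in U\quad\text{and}\quad r_{h'}(x-v,x+v)\le n,\qquad\forall\,(x,v)\in V_0\times V.\tag{3.5}$$
Shortening these segments shows that Theorem 3.1 applies to $h'$ on $V_0$. So there are polynomial forms $\omega_1,\dots,\omega_k$ whose span contains $h'$ at each point of some ball $W\subset V_0$. Take $k$ minimal over all choices of the forms and the ball. If $k=0$, then $h$ is constant on $W$. Suppose that $k\ge1$. We shall shrink $W$ several times.

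*Step 1. The forms can be replaced by derivatives of polynomials.*

The $\omega_i$ are independent at some point of $W$. Otherwise fewer forms would suffice near a point where their span has the largest dimension. Choose $u_1,\dots,u_k\in X$ and shrink $W$ so that $\Delta=\det(\langle\omega_i,u_j\rangle)$ has no zero in $W$. Multiplying the family by the adjugate matrix, we may assume that $\langle\omega_i,u_j\rangle=\Delta\,\delta_{ij}$.

For $v\in X$, the polynomial vector field
$$\xi_v=\Delta\,v-\sum_j\langle\omega_j,v\rangle u_j$$
is annihilated by every $\omega_i$. Hence its local flow in $W$ preserves $h$. The commutator of the flows of $\xi_v$ and $\xi_w$ at time $\varepsilon$ moves $x$ to $x+\varepsilon^2[\xi_v,\xi_w](x)+o(\varepsilon^2)$. Since $h$ is of class $C^1$, it follows that $\langle h',[\xi_v,\xi_w]\rangle=0$ on $W$.

Put $\beta_i=\langle\omega_i,[\xi_v,\xi_w]\rangle$, which is a polynomial, and write $h'=\sum\mu_i\omega_i$. Then $\sum\mu_i\beta_i=0$, and so
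$$\beta_jh'=\sum_{i\ne j}\mu_i(\beta_j\omega_i-\beta_i\omega_j).$$
If $\beta_j$ were nonzero at a point of $W$, then $k-1$ forms would suffice near that point. Hence
$$d\omega_j(\xi_v,\xi_w)=-\beta_j=0\quad\text{on }W.$$

For $v\in\bigcap_i\ker\omega_i(x)$ we have $\xi_v(x)=\Delta(x)v$. Thus, for $x\in W$, the restriction of $d\omega_j(x)$ to a subspace of codimension $k$ is zero, and $d\omega_j(x)$ has rank at most $2k$. By (P1), applied to minors, this bound holds on all of $X$. Lemma 3.3 now shows that, after shrinking $W$,
$$h'(x)\in\operatorname{span}\{dP_1(x),\dots,dP_l(x)\},\qquad x\in W,\tag{3.6}$$
for some scalar polynomials $P_i$.

*Step 2. The degrees can be bounded by $n$.*

Choose homogeneous polynomials whose classes form a basis of $\mathcal P(X)_+/\mathcal P(X)_+^2$. By induction on the degree, they generate $\mathcal P(X)$. By the chain rule, we may assume that the $P_i$ in (3.6) are distinct members of this family.

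Since $dP_i=d_ie_{i0}$, Lemma 3.4 lets us shrink $W$ so that the $dP_i$ are independent throughout $W$. Then $h'=\sum\lambda_i\,dP_i$ with continuous $\lambda_i$. Shrinking $W$ again and discarding terms that vanish identically, we may assume that no $\lambda_i$ has a zero in $W$.

Choose $(x,v)\in W\times V$ for which the $e_{ij}(x,v)$ are independent. For small $t$,
$$h'(x+tv)=\sum_{i,j}d_i\binom{d_i-1}{j}\,t^j\lambda_i(x+tv)\,e_{ij}(x,v).$$
For fixed $i$, the $d_i$ functions $t^j\lambda_i(x+tv)$ are linearly independent. So the vectors $h'(x+tv)$ span a space of dimension at least $d_i$. By (3.5), $d_i\le n$.

*Step 3. Factorization.*

The mapping $P=(P_1,\dots,P_l)$ is a submersion on $W$. Complete it to local coordinates $(P,z)$ ranging over a product of balls. By (3.6), the derivative of $h$ with respect to $z$ is zero. This gives (3.4). ∎

**Theorem 3.3.** *Let $B$, $K$ and $f$ be as in Section 1, let $\pi=\pi_K^f$, and let $U\subset B^*$ be nonempty and open. The following statements are equivalent:*

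(a) *For every ball $V\subset U$, the set of $(\varphi,\psi)\in V\times V$ with $r_\pi(\varphi,\psi)<\infty$ is nonmeager.*

(b) *Each point of a dense open subset of $U$ has a neighborhood on which*
$$\Theta^*=N(P_1,\dots,P_l),\qquad\pi=\sum_{i=1}^l\partial_iN(P_1,\dots,P_l)\,P_i',$$
*for some scalar polynomials $P_i$ on $B^*$ and some $C^1$ function $N$.*

(c) *Each point of a dense open subset of $U$ has a neighborhood $V$ such that $\pi(V\cap E)$ has finite dimensional span for every finite dimensional subspace $E\subset B^*$.*

*In particular, (b) holds if $\pi$ has finite rank on every segment in $U$. If all these ranks are at most $n$, the $P_i$ can be chosen of degree at most $n$.*

*Proof.* Assume (a), and let $V\subset U$ be a ball. One of the closed subsets $\{r_\pi\le n\}$ of $V\times V$ has interior points. Lemma 2.1 and Theorem 3.2 give the representation in (b) on a smaller ball. This proves (b), and the same argument gives the degree bound.

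A polynomial mapping sends each finite dimensional subspace into a finite dimensional subspace, so (b) implies (c). If (c) holds, every ball in $U$ contains a ball on whose segments $\pi$ has finite rank. This gives (a). ∎

The first example shows that the degree bound is attained.

**Example 3.1.** Let $q\ge2$ be an even integer, $B=L^{q/(q-1)}(0,1)$, $K=B$ and $f=0$. Then $\pi\varphi=\|\varphi\|^{2-q}\varphi^{q-1}$ for $\varphi\ne0$. So $\pi$ sends a subspace of dimension $k$ into one of dimension at most $\binom{k+q-2}{q-1}$. In particular, $r_\pi\le q$.

Polynomials of degree less than $q$ cannot represent $\Theta^*=\frac12\|\cdot\|^2$ on any ball. The proof of Theorem 4.1 below would otherwise give $\nu(L^q)<q$, contrary to Theorem 2.2(i).

The second example shows that an exceptional set must be allowed in (b).

**Example 3.2.** Let $B=K=\ell_2$, with orthonormal basis $(e_k)$. Take a smooth function $\beta$ that vanishes on $[1,\infty)$ and satisfies $\beta'<0$ on $[0,1)$. Put
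$$h(x)=\tfrac14\|x\|^2+\sum_{k\ge1}\varepsilon_k\,\beta\bigl(16\|kx-e_k\|^2\bigr),$$
with $\varepsilon_k>0$ so small that $h$ is of class $C^2$ and $\frac14\mathrm{Id}\le h''\le\frac34\mathrm{Id}$. Then $f=h^*-\frac12\|\cdot\|^2$ is convex and continuous, and $\pi_K^f=h'$.

The $k$th summand vanishes outside the ball $V_k$ with center $e_k/k$ and radius $1/(4k)$. These balls are disjoint. A finite dimensional subspace $E$ meets only finitely many of them, because $\operatorname{dist}(e_k,E)\to1$. Hence $\pi_K^f(E)$ has finite dimensional span.

Suppose that $h=N(P_1,\dots,P_l)$ near $0$. For large $k$ and $x\in V_k$, the vector $e_k$ then lies in
$$L(x)=\operatorname{span}\{x,P_1'(x),\dots,P_l'(x)\}.$$
By (P1), applied to minors, $e_k\in L(x)$ at every point $x$ where $\dim L(x)$ is maximal. Such a space $L(x)$ would contain all but finitely many $e_k$, which is impossible.

## 4. An Application

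We now apply Theorem 3.2 to the geometry of $B$ and to the range hypothesis of [17]. We use the following assumption in addition to those of Section 1.

**(D)** $\dim B=\infty$, and $\Theta$ is finite and Fréchet differentiable on a nonempty open subset $O$ of $B$, with $O\subset K$.

For example, (D) holds if $\dim B=\infty$, $K$ has interior points, the norm is Fréchet differentiable away from $0$, and $f=0$.

Put $\pi=\pi_K^f$ and $U=\pi^{-1}(O)$. The set $U$ is open and contains $\Theta'(O)$. For $\varphi\in U$ we have $\varphi=\Theta'(\pi\varphi)$.

**Theorem 4.1.** *Assume (D). Then, for $(\varphi,\psi)$ in a residual subset of $U\times B^*$,*
$$r_\pi(\varphi-\varepsilon\psi,\ \varphi+\varepsilon\psi)\ge\nu(B^*),\quad\forall\,\varepsilon>0.$$

*Proof.* Recall that $\nu(B^*)\ge2$. For integers $1\le n<\nu(B^*)$ and $k\ge1$, the set
$$\{(\varphi,\psi)\in U\times B^*:\ r_\pi(\varphi-\psi/k,\ \varphi+\psi/k)\le n\}$$
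is relatively closed. It suffices to show that it has empty interior.

Suppose not. After shortening the segments, Theorem 3.2 applies to $\Theta^*$ on a ball in $U$. We obtain $\varphi\in U$ and $\eta>0$ such that $\Theta^*=N(P_1,\dots,P_l)$ on the ball of radius $2\eta$ about $\varphi$, with $\deg P_i\le n$.

Put $x=\pi\varphi$. By (D), there is $\delta>0$ such that
$$\Theta(x+u)\le\Theta(x)+\langle\varphi,u\rangle+\tfrac12\eta\delta\qquad\text{whenever }\|u\|=\delta.$$
For $v\in B^*$ with $\|v\|=\eta$, it follows that
$$\begin{aligned}\Theta^*(\varphi+v)&\ge\sup_{\|u\|=\delta}\{\langle\varphi+v,x+u\rangle-\Theta(x+u)\}\\&\ge\Theta^*(\varphi)+\langle v,x\rangle+\tfrac12\eta\delta.\end{aligned}\tag{4.1}$$

Consider the functional $v\mapsto\langle v,x\rangle$ together with the homogeneous components of the polynomials $v\mapsto P_i(\varphi+v)-P_i(\varphi)$. Their degrees are at most $n<\nu(B^*)$, so they do not form a separating family. Hence they all tend to zero along some sequence $(v_j)$ with $\|v_j\|=\eta$. Continuity of $N$ gives $\Theta^*(\varphi+v_j)\to\Theta^*(\varphi)$, which contradicts (4.1). ∎

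**Corollary 4.1.** *Assume (D), and suppose that $\pi_K^f$ has finite rank on every segment in $U$. Then the following assertions hold:*

(i) *$B^*$ has a separating family. For some integer $k\ge1$, it has cotype $2k$ and contains an isomorphic copy of $\ell_{2k}$.*

(ii) *If the ranks are at most $n$, then $2k\le\nu(B^*)\le n$.*

(iii) *If the ranks are at most $3$, then $B$ is isomorphic to a Hilbert space.*

*Proof.* Theorem 4.1 gives $\nu(B^*)<\infty$, and $\nu(B^*)\le n$ in case (ii). Apply Theorem 2.2 to $B^*$. In case (iii) we obtain $k=1$. ∎

**Corollary 4.2.** *Let $X$ be an infinite dimensional Banach space such that the norms of $X$ and $X^*$ are Fréchet differentiable away from $0$. Suppose that for every two dimensional subspace $E\subset X$ there is a closed subspace $Z_E$ of finite codimension with*
$$\|e\|\le\|e+z\|,\quad\forall\,e\in E,\ z\in Z_E.\tag{4.2}$$
*Then, for some integer $k\ge1$, $X$ has cotype $2k$ and contains an isomorphic copy of $\ell_{2k}$. If $\operatorname{codim}Z_E\le n$ for all $E$, then $2k\le n$. If $n\le3$, then $X$ is isomorphic to a Hilbert space.*

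*Proof.* The space $X$ is reflexive, and $B=X^*$ satisfies the assumptions of Section 1 (see [17, Remark 2.2]). Take $K=B$ and $f=0$. Then (D) holds with $O=B$, and $\pi$ is the duality mapping of $X$. Differentiating (4.2) at $z=0$ gives $\pi(E)\subset Z_E^\perp$. Every segment lies in some $E$, so Corollary 4.1 applies. ∎

**Remark 4.1.** When $\operatorname{codim}Z_E=2$, condition (4.2) says that $E$ is the range of a projection of norm one. This is the hypothesis of Kakutani's theorem [9]. For the spaces considered, Corollary 4.2 is an isomorphic extension of that theorem to every finite codimension.

The spaces $L^{2k}$ show that the bound $2k\le n$ is sharp and that $3$ cannot be replaced by $4$. For $n=3$ the conclusion cannot be isometric. Indeed, give $\mathbb R\oplus\ell_2$ the norm $(|\alpha|^3+\|x\|^3)^{1/3}$. Its duality mapping sends $(\alpha,x)$ into $\mathbb R\oplus\mathbb Rx$, so (4.2) holds with codimension at most $3$.

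Finally, we return to problem (1.1).

**Corollary 4.3.** *Assume (D). Let $1<p<\infty$, and let $B$ be isomorphic to $L^p(0,1)$ or to $W_0^{1,p}(\Omega)$ for a bounded domain $\Omega$. Suppose that $q=p/(p-1)$ is not an even integer. Then, for $(\varphi,\psi)$ in a residual subset of $U\times B^*$ and every nonzero $\xi\in B^*$, the point $x_0=\pi_K^f\varphi$ solves (1.1) with*
$$T(x)=\varphi+\langle\xi,x-x_0\rangle\psi,$$
*and $\pi_K^f\circ T$ does not have finite dimensional range on any neighborhood of $x_0$.*

*Proof.* The space $B^*$ contains $\ell_q$. This is clear for $L^p$. For $W_0^{1,p}$, take test functions $u_j$ with disjoint supports and $\|\nabla u_j\|_p=1$, and put
$$\langle\psi_j,u\rangle=\int_\Omega|\nabla u_j|^{p-2}\nabla u_j\cdot\nabla u.$$
Hölder's inequality and testing on the span of the $u_j$ show that $(\psi_j)$ is equivalent to the unit vector basis of $\ell_q$.

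By Remark 2.1, $\nu(B^*)=\infty$. We have $\pi_K^fT(x_0)=x_0$. The image under $T$ of any neighborhood of $x_0$ contains a segment $[\varphi-\varepsilon\psi,\varphi+\varepsilon\psi]$ with $\varepsilon>0$. The assertion now follows from Theorem 4.1. ∎

**Remark 4.2.** Corollary 4.3 and Example 3.1 give an exact answer for Lebesgue spaces. One can choose an equivalent norm on $L^p(0,1)$, a set $K$ and a function $f$, satisfying the assumptions of Section 1 and (D), so that $\pi_K^f$ preserves finite dimensional ranges, if and only if
$$p\in\{2,\ 4/3,\ 6/5,\ 8/7,\dots\}.$$
For these $p$, Theorem 4.1 and Theorem 2.2(i) show that the least possible bound for the rank on segments is $p/(p-1)$.

**Remark 4.3.** Corollary 4.3 concerns a hypothesis of [17, Theorem 4.1]. It does not assert that the stability conclusion of that theorem fails.

Some condition such as (D) is needed in this section, because a finite dimensional $K$ imposes no restriction on $B$. Sets with empty interior are covered by Theorem 3.3 but not by Theorem 4.1. We do not know whether Corollary 4.1 remains true when $\Theta$ is only continuous on $O$.
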